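# STRONG CONVERGENCE FOR MONOTONE OPERATORS AND PSEUDO-NONSPREADING MAPPINGS AT THE ENDPOINT $k=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora's strong convergence theorem for a common zero of $A+B$ and fixed point of a $k$-strictly pseudo-nonspreading mapping $T$ requires $k<1$. We extend it to $k=1$ for mappings that are bounded on bounded sets, damping the steps if $T$ grows faster than linearly. No continuity of $T$ is assumed. The limit is the nearest zero of $A+B$ in the Minty set of $T$, and this set is the fixed point set if $k<1$ or $T$ is hemicontinuous. At $k=1$ it suffices that the Halpern weights $\alpha_n$, the relaxation steps $t_n$ and the lengths $m_n$ of the Cesàro means satisfy $m_nt_n^2=o(\alpha_n)$ and $\alpha_n=o(m_n^2t_n^2)$, besides the usual conditions. Both relations are necessary when the corresponding ratios have limits. For every $k>1$ the undamped scheme fails for all parameters. We also prove that, if the forward-backward step is suitably relaxed, one evaluation of $T$ per iteration is enough at $k=1$. The analogue of this last result for pseudocontractions is false.

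**Keywords:** monotone operators; pseudo-nonspreading mappings; pseudocontractions; Halpern iteration; Cesàro means.

**2010 AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, $F(T)$ is the fixed point set of $T$, $P_K$ is the metric projection onto $K$, and $s_+=\max\{s,0\}$.

Let $k,\gamma\ge0$. We say that $T:C\to C$ is *of type* $(k,\gamma)$ if, for all $x,y\in C$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2+2\gamma\langle x-Tx,y-Ty\rangle. \tag{1}$$

Type $(0,1)$ means nonspreading. Type $(k,1)$ with $k<1$ means $k$-strictly pseudo-nonspreading in the sense of Osilike and Isiogugu [17]. We call mappings of type $(1,1)$ *pseudo-nonspreading*. Type $(1,0)$ means pseudocontractive. A free coefficient in the last term of (1) was used, for $k=0$, by Aoyama *et al.* [1].

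A mapping $A:C\to H$ is $\alpha$-inverse strongly monotone if $\alpha>0$ and $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. For such an $A$ and a maximal monotone operator $B$ with $D(B)\subset C$, we write

$$V_\sigma=(I+\sigma B)^{-1}(I-\sigma A),\qquad Z=(A+B)^{-1}(0).$$

Takahashi *et al.* [20] approximated a point of $F(T)\cap Z$ for nonexpansive $T$ by an iteration of Halpern's type. Liu *et al.* [13] treated nonspreading $T$, using Cesàro means as in Kurokawa and Takahashi [12]. Ezeora then obtained the following result.

**Theorem 1.1** (Ezeora [9]). *Let $A,B$ be as above, let $T$ be of type $(k,1)$ with $k<1$, and suppose that $\Omega:=F(T)\cap Z\neq\emptyset$. Fix $\beta\in[k,1)$ and put $T_\beta=\beta I+(1-\beta)T$. For $u,x_1\in C$ define*

$$z_n=V_{\sigma_n}x_n,\qquad y_n=\frac1n\sum_{i=0}^{n-1}T_\beta^iz_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,$$

*where $\alpha_n\in(0,1)$ and*

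(i) $\alpha_n\to0$;  (ii) $\sum_n\alpha_n=\infty$;  (iii) $0<a\le\sigma_n\le b<2\alpha$.

*Then $x_n\to P_\Omega u$.*

The formula for $y_n$ is misprinted in the statement in [9]. We have given the mean used in its proof.

For $k<1$ and $\beta>k$, the mapping $T_\beta$ is strongly quasi-nonexpansive and $I-T_\beta$ is demiclosed at zero. Halpern-type methods for such mappings are well understood and need no means; see Maingé [14], Cianciaruso *et al.* [7] and García-Falset *et al.* [10]. These arguments do not reach $k=1$. There the interval $[k,1)$ is empty, and it can happen that no $T_\beta$ with $\beta<1$ is quasi-nonexpansive (Example 2.2).

The corresponding endpoint for pseudocontractions has a long history. Mann's iteration can fail there [6]. Ishikawa [11] and Zhou [22] obtained strong convergence under a Lipschitz condition. Bruck [3] did not need one, but he used the monotonicity of a single operator and specially paired parameters. The recent anchored methods of Cai and Zheng [5] and of Sun *et al.* [18] concern operators that are monotone and, respectively, Lipschitz or continuous on $\mathbb R^n$. For a pseudo-nonspreading mapping, $I-T$ need be neither monotone nor continuous. We know of no earlier convergence theorem that covers this class under boundedness assumptions alone.

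In this paper we extend Theorem 1.1 to $0\le k\le1$ and all $\gamma\ge0$, for mappings bounded on bounded sets (Theorem 3.1). For $k=1$ and discontinuous $T$, the set $F(T)$ has to be replaced by the Minty set defined below. One choice of parameters works for all $k$, so $k$ need not be known. Theorem 3.3 shows that the range of $k$ cannot be enlarged, and in what sense the conditions on the parameters are necessary. Theorem 3.5 removes the means when $\gamma>0$, at the price of relaxing the forward-backward step.

## 2. Preliminaries

Put $R=I-T$. Expanding the left side of (1) shows that (1) is equivalent to

$$2\langle x-y,Rx-Ry\rangle\ge(1-k)\|Rx-Ry\|^2-2\gamma\langle Rx,Ry\rangle. \tag{2}$$

**Definition 2.1.** Following the idea of Minty [15], the *Minty set* of $T$ is

$$M(T)=\{q\in C:\ \langle x-q,Rx\rangle\ge0\ \text{ for all }x\in C\}.$$

It is closed and convex. We call $T$ *hemicontinuous* if its restriction to every segment in $C$ is weakly continuous.

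A *damping function* for $T$ is a function $\theta:C\to(0,1]$ that has a positive lower bound on each bounded set and satisfies $\theta(x)\|Rx\|\le c(1+\|x\|)$ for some constant $c$.

If $T$ has at most linear growth, for instance if $C$ is bounded or $T$ is Lipschitz, then $\theta\equiv1$ is a damping function. If $T$ is bounded on bounded sets, then $\theta(x)=1/(1+\|Rx\|)$ is one. Conversely, if a damping function exists, then $R$ is bounded on bounded sets.

**Example 2.2.** Let $C=H=\mathbb R$.

(a) Let $Rx=0$ for $x\le0$, $Rx=\sqrt x$ on $[0,1]$, and $Rx=2$ for $x\ge2$. On $[1,2]$ let $R$ be any nonmonotone function with values in $[1,2]$ that makes $R$ continuous. The product $(x-y)(Rx-Ry)$ can be negative only if $x,y\in[1,2]$, and then it is at least $-1\ge-Rx\,Ry$. Hence $T=I-R$ is continuous and pseudo-nonspreading. It is neither Lipschitz nor pseudocontractive. Letting $x\downarrow0$ shows that no $T_\beta$ with $\beta<1$ is quasi-nonexpansive.

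(b) Let $Rx=0$ for $x<0$ and $Rx=1$ for $x\ge0$. Then $T$ is pseudo-nonspreading, $F(T)=(-\infty,0)$ and $M(T)=(-\infty,0]$. Thus $P_{F(T)}u$ need not exist when $k=1$.

**Lemma 2.3.** *Let $T$ be of type $(k,\gamma)$ with $k\le1$.*

(a) *$F(T)\subset M(T)$, with equality if $k<1$ or $T$ is hemicontinuous.*

(b) *$2\langle x-q,Rx\rangle\ge(1-k)\|Rx\|^2$ for $x\in C$ and $q\in M(T)$. In particular, $T$ has at most linear growth if $k<1$ and $M(T)\ne\emptyset$.*

(c) *$\langle y-x,Rx\rangle\le\langle y-x+\gamma Rx,Ry\rangle$ for $x,y\in C$.*

(d) *Let $\theta$ be a damping function, $p\in M(T)$ and $\Phi(x)=1+\|x-p\|^2$. There is a constant $c_1$ such that, for all $\beta\in[0,1)$, $t=1-\beta$ and $x\in C$,*

$$\Phi\big(x-t\theta(x)Rx\big)\le\big(1+c_1t(k-\beta)_+\big)\Phi(x).$$

*Proof.* (a) Taking $y\in F(T)$ in (2) gives the inclusion. Let $q\in M(T)$, $s\in(0,1]$ and $y=q-sRq\in C$. The definition of $M(T)$ gives $\langle Rq,Ry\rangle\le0$. If $T$ is hemicontinuous, letting $s\to0$ yields $Rq=0$. If $k<1$, then $\|Rq\|\le\|Rq-Ry\|$, while (2) gives $(1-k)\|Rq-Ry\|\le2s\|Rq\|$. Taking $s<(1-k)/2$ again yields $Rq=0$.

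(b) For $k=1$ this is the definition of $M(T)$. For $k<1$ use (a) and (2).

(c) Discard the term $(1-k)\|Rx-Ry\|^2$ in (2) and rearrange.

(d) Put $s=t\theta(x)$. Since $\theta(x)\le1$, we have $s-(1-k)\le\theta(x)(k-\beta)$. By (b),

$$\|x-sRx-p\|^2-\|x-p\|^2\le s\big(s-(1-k)\big)\|Rx\|^2\le t(k-\beta)_+\,\theta(x)^2\|Rx\|^2.$$

Finally, $\theta(x)^2\|Rx\|^2\le c_1\Phi(x)$ for a suitable $c_1$. ∎

The next lemma is standard; we include a proof for completeness.

**Lemma 2.4.** *Let $0<a\le b<2\alpha$ and $\nu=1-b/(2\alpha)$. The set $Z$ is closed and convex, and the following hold.*

(a) *$\|V_\sigma x-q\|^2\le\|x-q\|^2-\nu\|x-V_\sigma x\|^2$ for $x\in C$, $q\in Z$ and $\sigma\in[a,b]$.*

(b) *If $w_j\in C$, $w_j\rightharpoonup w$, $\sigma_j\in[a,b]$ and $w_j-V_{\sigma_j}w_j\to0$, then $w\in Z$.*

*Proof.* By definition, $F(V_\sigma)=Z$. For $x,x'\in C$ put $d=(x-V_\sigma x)-(x'-V_\sigma x')$ and $f=Ax-Ax'$. Monotonicity of $B$ gives $\langle d-\sigma f,x-x'-d\rangle\ge0$. Hence

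$$\|x-x'\|^2-\|V_\sigma x-V_\sigma x'\|^2\ge\|d\|^2+2\sigma\alpha\|f\|^2-2\sigma\|f\|\|d\|\ge\nu\|d\|^2.$$

This proves (a). It also shows that $V_\sigma$ is nonexpansive, so $Z$ is closed and convex.

Now put $d=x-V_ax$ and $d'=x-V_\sigma x$. Monotonicity of $B$ gives $\langle d/a-d'/\sigma,d'-d\rangle\ge0$, whence

$$(\|d\|-\|d'\|)(\|d\|/a-\|d'\|/\sigma)\le0.$$

As $a\le\sigma$, we get $\|d\|\le\|d'\|$. Thus $w_j-V_aw_j\to0$ in (b), and Browder's demiclosedness principle [2] gives $w\in F(V_a)=Z$. ∎

We use the following variant of Xu's lemma [21]. Given $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, we call a sequence $e_n\ge0$ *negligible* if

$$\rho_1=0,\qquad\rho_{n+1}=(1-\alpha_n)\rho_n+e_n \tag{3}$$

defines a sequence tending to $0$. In that case $e_n\to0$. By Xu's lemma, $\{e_n\}$ is negligible if $e_n=o(\alpha_n)$ or $\sum e_n<\infty$.

**Lemma 2.5.** *Let $\{e_n\}$ be negligible and $K\ge0$.*

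(a) *If real numbers satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+Ke_n$ for large $n$, then $\limsup a_n\le\limsup b_n$.*

(b) *If $a_n\ge0$, $b_0\ge0$ and $a_{n+1}\le(1-\alpha_n+Ke_n)a_n+\alpha_nb_0$ for all $n$, then $\{a_n\}$ is bounded.*

*Proof.* (a) Let $b'>\limsup b_n$ and $c_n=a_n-K\rho_n-b'$. Then $c_{n+1}\le(1-\alpha_n)c_n$ for large $n$, so $\limsup c_n\le0$.

(b) Choose $n_0$ such that $K\rho_n\le1/2$ for $n\ge n_0$, and put $\Lambda=2\max\{a_{n_0},b_0\}$. Induction gives $a_n\le\Lambda/2+K\Lambda\rho_n\le\Lambda$ for $n\ge n_0$. ∎

Bruck [4] used averages of forward steps to approach solutions of monotone variational inequalities. We need an estimate of this kind in terms of the *variance* of the orbit, because the variance is what the iteration controls.

**Lemma 2.6.** *Let $T$ be of type $(k,\gamma)$ with $k\le1$, and let $t\in(0,1]$ and $m\ge2$. Let $z^0,\dots,z^{m-1}\in C$ satisfy $z^{i+1}=z^i-t\theta(z^i)Rz^i$. Suppose that $\|Rz^i\|\le L$ and $0<\theta_0\le\theta(z^i)\le1$ for all $i$. Put*

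$$y=\frac1m\sum_{i=0}^{m-1}z^i,\qquad v^2=\frac1m\sum_{i=0}^{m-1}\|z^i-y\|^2.$$

*Then, for every $x\in C$,*

$$\langle y-x,Rx\rangle\le\frac{16}{\theta_0}\|y-x+\gamma Rx\|\,\frac{v}{mt}+\frac4{\theta_0}(L+\|Rx\|)\,v. \tag{4}$$

*Proof.* Let $h=\lceil m/4\rceil$. Choose $i_1$ among the first $h$ indices and $i_2$ among the last $h$ indices so that $\|z^{i_1}-y\|\le2v$ and $\|z^{i_2}-y\|\le2v$. Then

$$i_2-i_1\ge m-2h+1\ge(m-1)/2\ge m/4.$$

Put $s_i=t\theta(z^i)$ and $\tilde x=x-\gamma Rx$. By Lemma 2.3(c),

$$\begin{aligned}
s_i\langle y-x,Rx\rangle&\le s_i\langle z^i-\tilde x,Rz^i\rangle+s_i\|z^i-y\|\|Rx\|\\
&\le\langle y-\tilde x,z^i-z^{i+1}\rangle+t(L+\|Rx\|)\|z^i-y\|.
\end{aligned}$$

Sum over $i_1\le i<i_2$. The first terms on the right telescope, and $\sum_i\|z^i-y\|\le mv$. We obtain

$$\Big(\sum_{i=i_1}^{i_2-1}s_i\Big)\langle y-x,Rx\rangle\le4v\|y-\tilde x\|+mt(L+\|Rx\|)v.$$

The sum in parentheses is at least $\theta_0mt/4$, which proves (4). ∎

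The last lemma is needed only for Theorem 3.5. It is a continuous-time relative of the two-index recursions used for the Picard iterates of mappings of nonspreading type (cf. Suzuki [19]).

**Lemma 2.7.** *Let $\gamma>0$. Let $\xi:[0,\infty)\to H$ be bounded, Lipschitz, and affine on each interval of a locally finite partition. Suppose that for each $\varepsilon>0$ there is $S$ such that*

$$\langle\xi(s)-\xi(t),\xi'(s)-\xi'(t)\rangle\le\gamma\langle\xi'(s),\xi'(t)\rangle+\varepsilon \tag{5}$$

*for all $s,t\ge S$ that are not partition points. Then $\xi(t+h)-\xi(t)\to0$ as $t\to\infty$, for every $h\in\mathbb R$.*

*Proof.* Replacing $\xi(t)$ by $\xi(\gamma t)$, we may assume that $\gamma=1$. Put $D(s,t)=\|\xi(s)-\xi(t)\|^2$. Off the grid lines of the partition,

$$D_s+D_t=2\langle\xi(s)-\xi(t),\xi'(s)-\xi'(t)\rangle,\qquad D_{st}=-2\langle\xi'(s),\xi'(t)\rangle.$$

Therefore (5) gives

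$$\partial_s\partial_t\big(e^{s+t}D\big)\le e^{s+t}(D+2\varepsilon)\qquad(s,t\ge S).$$

The function $D$ is continuous and is a polynomial on each cell of the grid. We may thus integrate over $[S,s]\times[S,t]$, cell by cell. This yields

$$D(s,t)\le e^{S-s}D(S,t)+e^{S-t}D(s,S)+\int_0^{s-S}\!\!\int_0^{t-S}e^{-\eta-\zeta}D(s-\eta,t-\zeta)\,d\zeta\,d\eta+2\varepsilon.$$

Define $g(h)=\limsup_{t\to\infty}D(t+h,t)$ for $h\in\mathbb R$. This function is bounded and Lipschitz, and $g(0)=0$. Put $s=t+h$, let $t\to\infty$ using the reverse Fatou lemma, and then let $\varepsilon\to0$. We get

$$g(h)\le\int_0^\infty\!\!\int_0^\infty e^{-\eta-\zeta}g(h-\eta+\zeta)\,d\zeta\,d\eta=\frac12\int_{\mathbb R}e^{-|l|}g(h+l)\,dl=:W(h).$$

The function $W$ is of class $C^2$, and $W''=W-g\ge0$. A bounded convex function on $\mathbb R$ is constant. Hence $W''=0$ and $g=W$ is constant. Since $g(0)=0$, we have $g\equiv0$. ∎

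## 3. Main results

The two convergence theorems share the following hypotheses.

**(H)** The mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, and $B$ is maximal monotone with $D(B)\subset C$. The mapping $T:C\to C$ is of type $(k,\gamma)$, with $0\le k\le1$ and $\gamma\ge0$, and $\theta$ is a damping function for $T$. The set $\Omega^*:=M(T)\cap Z$ is nonempty, and $u,x_1\in C$. The sequences $\alpha_n\in(0,1)$ and $\sigma_n$ satisfy (i)–(iii), and $\beta_n\in[0,1)$.

We write

$$t_n=1-\beta_n,\qquad U_nx=x-t_n\theta(x)(x-Tx).$$

Each $U_n$ maps $C$ into $C$, and $U_n=T_{\beta_n}$ when $\theta\equiv1$.

**Theorem 3.1.** *Assume* (H). *Let $m_n$ be positive integers with $m_n\ge2$ for $n\ge2$, and define*

$$z_n=V_{\sigma_n}x_n,\qquad y_n=\frac1{m_n}\sum_{i=0}^{m_n-1}U_n^iz_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{6}$$

*Suppose that*

(iv) *$e_n:=m_nt_n(k-\beta_n)_+$ is negligible (for example, $e_n=o(\alpha_n)$ or $\sum e_n<\infty$);*

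(v) *$\alpha_n/(m_nt_n)^2\to0$.*

*Then $x_n\to P_{\Omega^*}u$. If $k<1$ or $T$ is hemicontinuous, then $\Omega^*=F(T)\cap(A+B)^{-1}(0)$.*

*Proof.* The last assertion is Lemma 2.3(a). The set $\Omega^*$ is closed and convex, so $p=P_{\Omega^*}u$ is defined, and

$$\langle u-p,w-p\rangle\le0\qquad(w\in\Omega^*). \tag{7}$$

Put $\Phi(x)=1+\|x-p\|^2$, $z_n^i=U_n^iz_n$, and

$$v_n^2=\frac1{m_n}\sum_{i<m_n}\|z_n^i-y_n\|^2.$$

**STEP I: All the iterates are bounded.** By Lemma 2.3(d) and the boundedness of $\{e_n\}$, there is a constant $K$ such that

$$\Phi(z_n^i)\le\exp(c_1e_n)\,\Phi(z_n)\le(1+Ke_n)\Phi(z_n)\qquad(0\le i<m_n). \tag{8}$$

The mean of the numbers $\Phi(z_n^i)$ equals $\Phi(y_n)+v_n^2$. Hence

$$\Phi(y_n)+v_n^2\le(1+Ke_n)\Phi(z_n). \tag{9}$$

Lemma 2.4(a) gives $\Phi(z_n)\le\Phi(x_n)$. By convexity of $\Phi$,

$$\Phi(x_{n+1})\le(1-\alpha_n+Ke_n)\Phi(x_n)+\alpha_n\Phi(u).$$

Lemma 2.5(b) shows that $\{x_n\}$ is bounded. By (8), all the points $z_n^i$ lie in one bounded set. So there are constants $L$ and $\theta_0>0$ with $\|Rz_n^i\|\le L$ and $\theta(z_n^i)\ge\theta_0$ for all $n$ and all $i<m_n$.

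**STEP II: A recursion for $\|z_n-p\|^2$.** By (9) and Step I, there is a constant $K'$ such that

$$\|y_n-p\|^2\le\|z_n-p\|^2-v_n^2+K'e_n. \tag{10}$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|y_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle.$$

Combining these two estimates with Lemma 2.4(a), applied at $x_{n+1}$, we obtain

$$\|z_{n+1}-p\|^2\le(1-\alpha_n)\|z_n-p\|^2+\alpha_nb_n+K'e_n, \tag{11}$$

where

$$b_n=2\langle u-p,x_{n+1}-p\rangle-\frac{(1-\alpha_n)v_n^2+\nu\|x_{n+1}-z_{n+1}\|^2}{\alpha_n}.$$

**STEP III: $\limsup b_n\le0$.** As in Maingé's method [14], only one subsequence needs to be examined. Suppose that $b_n\ge\varepsilon>0$ along a subsequence. All limits in this step are taken along it, and we may assume that $x_{n+1}\rightharpoonup w\in C$.

The first term of $b_n$ is bounded, so

$$v_n^2=O(\alpha_n),\qquad\|x_{n+1}-z_{n+1}\|^2=O(\alpha_n).$$

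The second estimate and Lemma 2.4(b) give $w\in Z$. The first estimate, together with (i) and (v), gives

$$v_n\to0,\qquad\frac{v_n}{m_nt_n}\to0.$$

Also $y_n\rightharpoonup w$, because $x_{n+1}-y_n=\alpha_n(u-y_n)\to0$. Fix $x\in C$ and pass to the limit in (4). We get $\langle w-x,Rx\rangle\le0$, so $w\in M(T)$.

Thus $w\in\Omega^*$, and (7) gives $\varepsilon\le2\langle u-p,w-p\rangle\le0$. This is a contradiction.

**STEP IV: Conclusion.** Lemma 2.5(a), applied to (11), gives $z_n\to p$. Then $y_n\to p$ by (10), and $x_n\to p$ by (i). ∎

If $k<1$, $\gamma=1$, $\theta\equiv1$, $\beta_n\equiv\beta\in[k,1)$ and $m_n=n$, then $e_n=0$ and (v) holds automatically. Thus Theorem 3.1 contains Theorem 1.1. It also gives a scheme that does not depend on $k$.

**Corollary 3.2.** *Let $A$ and $B$ be as in* (H), *let $\sigma_n$ satisfy* (iii), *and suppose that $\Omega=F(T)\cap Z\ne\emptyset$. Assume one of the following:*

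- *$T$ is $k$-strictly pseudo-nonspreading for some $k<1$;*
- *$T$ is pseudo-nonspreading or pseudocontractive, hemicontinuous, and bounded on bounded sets.*

*Take*

$$m_n=n,\qquad\alpha_n=(n+1)^{-1},\qquad t_n=(n+1)^{-5/4},\qquad\theta(x)=\frac1{1+\|x-Tx\|}.$$

*Then, for all $u,x_1\in C$, the sequence* (6) *converges strongly to $P_\Omega u$. If $T$ has at most linear growth, in particular in the first case, one may take $\theta\equiv1$ instead.*

*Proof.* Since $(k-\beta_n)_+\le t_n$, we have $e_n\le(n+1)^{-3/2}$. Also $\alpha_n/(m_nt_n)^2=O(n^{-1/2})$. Apply Lemma 2.3(a),(b) and Theorem 3.1. ∎

For $k=1$ we have $e_n=m_nt_n^2$. We now show that the restrictions in Theorem 3.1 are needed.

**Theorem 3.3.** *Consider* (6) *with $\theta\equiv1$ and with any parameters satisfying* (i)–(iii), *$\beta_n\in[0,1)$, and $m_n\ge2$ for $n\ge2$.*

(a) *For every $k>1$ there is a Lipschitz mapping of type $(k,1)$ on $\mathbb R$, with $A=B=0$ and $\Omega=\{0\}$, for which $\{x_n\}$ stays away from $\Omega$ for some $u,x_1$.*

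(b) *If $\{m_nt_n^2\}$ is not negligible, there are data satisfying* (H) *with $k=\gamma=1$ and $M(T)=F(T)$ for which $x_n\not\to P_{\Omega^*}u$.*

(c) *The conclusion of* (b) *also holds if $\liminf\alpha_n/(m_nt_n)^2>0$.*

*Proof.* (a) Put $c=\min\{k-1,1/2\}$ and $Rx=2|x|/c$. For $r=Rx$ and $r'=Ry$,

$$2|x-y||r-r'|\le c(r+r')^2=c(r-r')^2+4crr'\le(k-1)(r-r')^2+2rr'.$$

So (2) holds with $\gamma=1$, and $F(T)=\{0\}$. Take $u=x_1=-1$. Since $U_nx\le x$ for all $x$, we have $x_n\le-1$ for every $n$.

In (b) and (c), the operator $R$ will be monotone and will satisfy $\langle Rx,Ry\rangle\ge0$. By (2), $T$ is then of type $(1,1)$.

(b) We use the maximal coordinate function, familiar from the lower bounds of Nemirovski and Yudin [16]. Let $C=H=\ell^2$, with standard basis $\{f_i\}$, and let $A=B=0$ and $u=0$.

If $x$ has a positive coordinate, let $Rx=f_i$, where $i$ is the first index of a largest coordinate. Otherwise let $Rx=0$. Then $Rx$ is a subgradient at $x$ of the nonnegative convex function $x\mapsto\sup_i\langle x,f_i\rangle$. So $R$ is monotone. Clearly $\langle Rx,Ry\rangle\ge0$ and $\|Rx\|\le1$.

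The set $F(T)$ is the nonpositive cone. If $q$ has a coordinate $q_j>0$, the point $x=(q_j/2)f_j$ shows that $q\notin M(T)$. Hence $M(T)=F(T)$ and $P_{\Omega^*}u=0$.

Split the indices into consecutive blocks $I_n$ with $m_n-1$ elements. Choose $x_1=(\varepsilon_i)\in\ell^2$ positive and strictly decreasing, with $\varepsilon_i\le t_n/(2m_n)$ for $i\in I_n$. We claim that $x_n$ is negative on $I_1\cup\dots\cup I_{n-1}$, and that its other coordinates equal $\varepsilon_i\prod_{l<n}(1-\alpha_l)$.

Assume this for $n$. The $j$-th application of $U_n$, for $1\le j<m_n$, subtracts $t_n$ from the $j$-th coordinate of $I_n$ and makes it negative. The corresponding coordinate of $y_n$ is therefore at most

$$\frac{t_n}{2m_n}-\frac{t_n(m_n-j)}{m_n}\le-\frac{t_n(m_n-j)}{2m_n}.$$

Outside $I_n$, the vectors $y_n$ and $x_n$ agree. As $x_{n+1}=(1-\alpha_n)y_n$, the claim follows by induction.

Let $N_n$ be the squared norm of the negative part of $x_n$. For $m\ge2$ we have $\sum_{j=1}^{m-1}(m-j)^2/(4m^2)\ge m/32$. Thus, for large $n$,

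$$N_{n+1}\ge(1-\alpha_n)^2\Big(N_n+\frac{m_nt_n^2}{32}\Big)\ge(1-2\alpha_n)N_n+\frac{m_nt_n^2}{128}.$$

With $\rho_n$ defined by (3) for $e_n=m_nt_n^2$, this gives

$$\rho_{n+1}-128N_{n+1}\le(1-\alpha_n)(\rho_n-128N_n)+128\alpha_nN_n.$$

If $x_n\to0$, then $N_n\to0$. Lemma 2.5(a), with zero errors, then gives $\rho_n\to0$, contrary to the hypothesis.

(c) Let $H=\mathbb C$, regarded as $\mathbb R^2$, and let $C=\{\operatorname{Im}x\ge0\}$. Put $Rx=-\mathrm ix$ if $\operatorname{Re}x>0$, and $Rx=0$ otherwise. Then $T$ maps $C$ into $C$, and $\|Rx\|\le\|x\|$.

The values of $R$ lie in the closed fourth quadrant, so $\langle Rx,Ry\rangle\ge0$. If $\operatorname{Re}x>0\ge\operatorname{Re}y$, then $\langle x-y,Rx-Ry\rangle=-\langle y,Rx\rangle\ge0$. In the remaining cases $\langle x-y,Rx-Ry\rangle=0$. So $R$ is monotone.

The set $F(T)$ is the closed second quadrant. Testing with $x=\mathrm i+\eta$ for small $\eta>0$ shows that $M(T)=F(T)$. Let $A=0$ and let $B$ be the normal cone operator of $[0,\infty)$. Then $\Omega^*=\{0\}$ and $z_n=(\operatorname{Re}x_n)_+$. Take $u=x_1=1$.

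For large $n$ we have $(m_nt_n)^2\le K\alpha_n\le1$, with $K$ a constant. For $j<m_n$, the argument of $(1+\mathrm it_n)^j$ is then at most $m_nt_n\le1$. Hence $U_n^jz_n=(1+\mathrm it_n)^jz_n$, and

$$\operatorname{Re}y_n\ge z_n\cos(m_nt_n)\ge(1-K\alpha_n/2)z_n.$$

With $K'=1+K/2$ we obtain $z_{n+1}\ge\alpha_n+(1-K'\alpha_n)z_n$. By (i) and (ii), $\liminf z_n\ge1/K'$. Since $|x_n|\ge z_n$, the sequence $\{x_n\}$ does not tend to $0$. ∎

**Corollary 3.4.** *Fix parameters as in Theorem 3.3, with $\theta\equiv1$. Call them* universal *if* (6) *converges strongly to $P_{\Omega^*}u$ for all data satisfying* (H) *with $k=\gamma=1$.*

(a) *Under* (v), *the parameters are universal if and only if $\{m_nt_n^2\}$ is negligible.*

(b) *If $m_nt_n^2/\alpha_n$ and $\alpha_n/(m_nt_n)^2$ have limits in $[0,\infty]$, the parameters are universal if and only if both limits are $0$. In that case $m_n\to\infty$.*

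(c) *For $m_n=n$, $\alpha_n=(n+1)^{-r}$ and $t_n=(n+1)^{-s}$, with $0<r\le1$ and $s\ge0$, the parameters are universal if and only if*

$$\frac{1+r}2<s<1+\frac r2.$$

*Proof.* If $e_n\ge c\,\alpha_n$ for large $n$, then $\liminf\rho_n\ge c$. The product of the two ratios in (b) is $1/m_n$. All the assertions now follow from Theorems 3.1 and 3.3. ∎

So the growing means, which are superfluous for $k<\beta<1$, cannot be shortened to a bounded length at $k=1$ when the two ratios have limits. They can still be avoided if the forward-backward step is relaxed. Here the last term of (1) is essential.

**Theorem 3.5.** *Assume* (H) *with $\gamma>0$. Let $\lambda_n\in(0,1]$ and define*

$$z_n=(1-\lambda_n)x_n+\lambda_nV_{\sigma_n}x_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)U_nz_n. \tag{12}$$

*Suppose that*

$$\alpha_n/\lambda_n\to0,\qquad\lambda_n/t_n\to0,\qquad t_n^2/\alpha_n\to0. \tag{13}$$

*Then $x_n\to P_{\Omega^*}u$.*

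For example, one may take $\alpha_n=(n+1)^{-1}$, $\lambda_n=(n+1)^{-5/6}$ and $t_n=(n+1)^{-2/3}$. No monotonicity or slow variation of the parameters is required.

*Proof.* Let $p$ and $\Phi$ be as in the proof of Theorem 3.1, and put $d_n=\|x_n-V_{\sigma_n}x_n\|$.

**STEP I: Boundedness and the basic recursion.** By convexity and Lemmas 2.4(a) and 2.3(d),

$$\Phi(z_n)\le\Phi(x_n)-\nu\lambda_nd_n^2,\qquad\Phi(U_nz_n)\le(1+c_1t_n^2)\Phi(z_n).$$

The sequence $\{t_n^2\}$ is negligible by (13). As before, Lemma 2.5(b) shows that $\{x_n\}$ is bounded. Hence $\{z_n\}$, $\{d_n\}$, $\{Rz_n\}$ and $\{U_nz_n\}$ are bounded, and $\theta(z_n)\ge\theta_0>0$. For some constant $K'$ we obtain

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n+K't_n^2, \tag{14}$$

where

$$b_n=2\langle u-p,x_{n+1}-p\rangle-(1-\alpha_n)\nu\frac{\lambda_n}{\alpha_n}d_n^2.$$

**STEP II: An interpolating curve.** Put $s_n=t_n\theta(z_n)$. By (i), (ii) and (13),

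$$s_n\to0,\qquad\sum_ns_n=\infty,\qquad\alpha_n+\lambda_n=o(s_n).$$

Moreover,

$$x_{n+1}-x_n=-s_nRz_n+(z_n-x_n)+\alpha_n(u-U_nz_n)=-s_nRz_n+o(s_n).$$

In particular, $x_{n+1}-x_n\to0$.

Let $\tau_1=0$ and $\tau_{n+1}=\tau_n+s_n$. Let $\xi$ be the piecewise affine curve with $\xi(\tau_n)=x_n$. It is bounded and Lipschitz. Uniformly for $\tau\in(\tau_n,\tau_{n+1})$,

$$\xi(\tau)=z_n+o(1),\qquad\xi'(\tau)=-Rz_n+o(1)\qquad(n\to\infty). \tag{15}$$

By (2), for all $n$ and $l$,

$$\langle z_n-z_l,Rz_n-Rz_l\rangle+\gamma\langle Rz_n,Rz_l\rangle\ge0.$$

Together with (15) and boundedness, this gives (5). Lemma 2.7 now shows that

$$\xi(\tau_n+h)-x_n\to0\qquad\text{for every }h\in[0,1]. \tag{16}$$

**STEP III: Every weak cluster point of $\{x_n\}$ lies in $M(T)$.** Fix $x\in C$ and put $\tilde x=x-\gamma Rx$. By Lemma 2.3(c) and (15), for almost every $\tau$,

$$\langle\xi(\tau)-x,Rx\rangle\le-\frac12\frac{d}{d\tau}\|\xi(\tau)-\tilde x\|^2+o(1)\qquad(\tau\to\infty).$$

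Integrate over $[\tau_n,\tau_n+1]$. By (16), the integral of the right side tends to $0$. By (16) and dominated convergence, the integral of the left side is $\langle x_n-x,Rx\rangle+o(1)$. Hence $\limsup\langle x_n-x,Rx\rangle\le0$ for every $x\in C$, which proves the assertion.

**STEP IV: Conclusion.** Suppose that $b_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup w$ along it, and then also $x_{n+1}\rightharpoonup w$. Along this subsequence $d_n^2=O(\alpha_n/\lambda_n)\to0$, so $w\in Z$ by Lemma 2.4(b). By Step III, $w\in\Omega^*$. Then (7) gives $\varepsilon\le0$, a contradiction.

Thus $\limsup b_n\le0$. Lemma 2.5(a), applied to (14), gives $x_n\to p$. ∎

**Example 3.6.** Theorem 3.5 is false for $\gamma=0$, even for linear $T$. We use resonance with a rotation, an idea found in the continuous-time counterexample of Cominetti *et al.* [8].

Let $C=H=\mathbb C$, $Tx=(1+\mathrm i)x$, $A=B=0$, $\theta\equiv1$ and $u=1$. Then $T$ is of type $(1,0)$ and $\Omega^*=\{0\}$. Put

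$$t_n=(n+1)^{-2/3},\qquad\lambda_n=(n+1)^{-5/6},\qquad\varphi_n=\sum_{j\le n}\arctan t_j.$$

Let $\alpha_n=(n+1)^{-1}$ if $\cos\varphi_n\ge1/2$, and $\alpha_n=(n+1)^{-7/6}$ otherwise. Conditions (i) and (13) hold. Since $\varphi_n\sim3n^{1/3}$, the $j$-th run of indices with $\cos\varphi_n\ge1/2$ has length of order $j^2$ and occurs at $n$ of order $j^3$. So (ii) holds as well.

The numbers $X_n=\operatorname{Re}\big(\exp(-\mathrm i\varphi_{n-1})\,x_n\big)$ satisfy

$$X_{n+1}=\alpha_n\cos\varphi_n+(1-\alpha_n)\sqrt{1+t_n^2}\,X_n.$$

If $\{x_n\}$ is bounded, it follows that

$$X_{n+1}\ge(1-\alpha_n)X_n+\alpha_n/2-O(n^{-7/6}).$$

Lemma 2.5(a), applied to $-X_n$, gives $\liminf X_n\ge1/2$. Therefore $x_n\not\to0$.

**Remark 3.7.** Theorem 3.1 extends the result of Ezeora [9], and hence that of Liu *et al.* [13], to the largest range of $k$ in which the undamped scheme can converge for all data. It also covers pseudocontractions that are bounded on bounded sets, with no Lipschitz condition.

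Three limitations should be noted. Condition (v) is shown to be sharp only in the sense of Theorem 3.3(c), so parameter sequences with oscillating ratios are not fully characterized. The mappings in Theorem 3.3(b),(c) are discontinuous, and weaker conditions may suffice for continuous $T$. Finally, we do not claim that the conditions (13) are necessary.

**Conflict of Interests**

None.
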